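# On the Subpacketization of Private Monomial Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many symbols per message, $\lambda$, are needed for private monomial computation (PMC) from $n$ replicated noncolluding databases over a large field $\mathbb F_q$. For $\mu$ fixed monomials whose degree matrix has rank $r$, Yakimenka, Lin, and Rosnes showed that the PMC capacity tends to that of private information retrieval (PIR) with $r$ messages. They use $\lambda=n^\mu$ and a condition on the characteristic. We show that $\lambda=1$ suffices in every characteristic if the degrees are $q^{o(1)}$. For arbitrary degrees, $\lambda=n^{r-1}$ suffices to download no more than PIR does, up to a constant number of bits.

Our main result is a converse for all schemes, linear or not. If $r\ge2$ and $q-1$ has a prime divisor tending to infinity, then there are monomials of rank $r$, depending on $q$, for which no $\lambda<n^{r-1}$ approaches capacity. For $\lambda\le(n-1)n^{r-2}$, their best rate tends to $1-1/n$, which is achievable without using any dependence among them. Finally, for all nonparallel monomials in two messages with exponents up to $q^\alpha$, and with no condition on $q$, the limiting rate exceeds $1-1/n$ if and only if $\lambda>(n-1)\min\{1,2\alpha\}$.

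## I. Introduction

Private computation [2], [3] extends PIR by letting the user request a function of the stored messages, whose identity must be hidden from each database. For linear functions spanning a space of dimension $r$, the capacity equals the PIR capacity for $r$ messages [2], [4]. Schemes and outer bounds for monomials were given in [5], [7], building on the converse in [6]. Yakimenka, Lin, and Rosnes [1] used discrete logarithms to show that the capacity for a fixed set of monomials tends to the PIR capacity as $q\to\infty$. Their theorem assumes that the characteristic does not divide the gcd of the $r\times r$ minors of the degree matrix, and their scheme operates on $n^\mu$ symbols of each message.

Message size is well understood for PIR with $f$ independent messages. Achieving capacity exactly takes $n^{f-1}$ symbols when the worst-case download is counted in whole symbols [8], and a similar bound holds for linear schemes with collusion [9]. When the expected download is counted, $n-1$ symbols suffice [10]. Related tradeoffs for linear homomorphic secret sharing appear in [11]. For PIR, these obstacles vanish as $q\to\infty$, because one large symbol can be cut into bits [8, Thm. 2]. We know of no earlier lower bound on message size for private computation that survives this limit.

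In this work, we show that such a bound holds for monomials and that it depends on their degrees. For degrees $q^{o(1)}$, the limit of [1] holds with a single symbol per message and in every characteristic. For arbitrary degrees, $n^{r-1}$ symbols suffice to match the download of PIR (Theorem 1). The number $n^{r-1}$ cannot be lowered in general, and at a fraction $1-1/n$ of it the dependence among the monomials can be asymptotically useless (Theorem 2 and Corollary 1). These converse statements concern certain powers of monomials, defined by a large prime divisor $\ell$ of $q-1$. They extend to the nonparallel monomials themselves when $\ell=q^{1-o(1)}$. For nonparallel monomials in two messages, we find the exact threshold for beating $1-1/n$ along every sequence of fields (Theorem 3 and Corollary 2).

The converse rests on a dichotomy. If no single answer reveals much about the desired monomial, then the rate is at most about $1-1/n$. Otherwise, privacy forces that answer to be informative about polynomially many monomials. The user must then download a definite amount of undesired information.

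## II. Preliminaries

### A. Definitions and Notation

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. The number of divisors of $m$ is $\tau(m)=m^{o(1)}$. The distance from a real $x$ to the nearest integer is $\|x\|$. An integer vector is *primitive* if its entries have gcd 1. The matrix $\mathsf M_{f,g}$ has as rows all primitive vectors in $\{0,\dots,g\}^f$. These are the exponent vectors of the *nonparallel* monomials with exponents at most $g$. Put
$$S_r=1+\frac1n+\dots+\frac1{n^{r-1}},\qquad C_{\rm PIR}(n,r)=\frac1{S_r}.$$
The integers $n\ge2$, $f$, and $\lambda$ are fixed in all asymptotic statements. "With high probability" means with probability $1-o(1)$.

### B. Private Monomial Computation

Each database stores a uniform matrix $\mathsf X\in\mathbb F_q^{f\times\lambda}$, whose rows are the messages. The candidates are the rows of a nonnegative integer matrix $\mathsf A$ with $f$ columns and no zero row. For a demand $\mathbf a$, the user wants $\mathbf F_{\mathbf a}=(\prod_iX_{it}^{a_i})_{t\in[\lambda]}$.

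The user draws queries $Q_1,\dots,Q_n$ from finite sets, independently of $\mathsf X$. Database $j$ returns a binary string $A_j=A_j(Q_j,\mathsf X)$ from a prefix-free set that may depend on $Q_j$. We require:

- *Privacy:* the law of each $Q_j$ does not depend on $\mathbf a$.
- *Recovery:* the demand, queries, and answers determine $\mathbf F_{\mathbf a}$.

Let $\Delta_\lambda(\mathsf A,q)$ be the infimum of the expected total answer length. The best rate with subpacketization $\lambda$ is
$$C_\lambda(\mathsf A,q)=\frac{\min_{\mathbf a}H(\mathbf F_{\mathbf a})}{\Delta_\lambda(\mathsf A,q)}.$$
Define $\Delta'_\lambda(\mathsf A,m)$ in the same way for the *linear problem*, in which $\mathsf Y\in\mathbb Z_m^{f\times\lambda}$ is uniform and the user wants $\mathbf a\mathsf Y$.

We use three known facts.

1. By [1, Lem. 3], $H(\mathbf F_{\mathbf a})=\lambda\log\frac{q-1}{\gcd(\mathbf a,q-1)}+o(1)$. By [1, Lem. 2], if $\mathsf A$ has rank $r$ and invariant factors $d_1\mid\dots\mid d_r$, then $H(\mathsf A\mathsf Y)=\lambda\sum_i\log\frac m{\gcd(d_i,m)}$.
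2. The *chain bound* [6, Thm. 1]: for any candidates $W_1,\dots,W_k$, the download is at least $\sum_in^{1-i}H(W_i\mid W_1,\dots,W_{i-1})$.
3. The *baseline scheme* [12] privately retrieves one of any number of $b$-bit strings with $n\lceil b/(n-1)\rceil$ bits. Each string is cut into $n-1$ pieces. Database 1 returns the XOR of a uniformly random set of pieces. Database $j\ge2$ does the same with piece $j-1$ of the desired string toggled.

The next lemma is the discrete-logarithm reduction of [1], in the form we need.

**Lemma 1.** We have $\Delta_\lambda(\mathsf A,q)\le\Delta'_\lambda(\mathsf A,q-1)+O(1)$. If $m\mid q-1$, then both $\Delta_\lambda(\mathsf A,q)$ and $\Delta_\lambda(\frac{q-1}m\mathsf A,q)$ are at least $(1-f\lambda/q)\Delta'_\lambda(\mathsf A,m)$.

*Proof.* The matrix $\mathsf X$ has a zero entry with probability at most $f\lambda/q$. For the upper bound, each database flags this event, and database 1 then sends all of $\mathsf X$. Otherwise the databases run a linear scheme on $\operatorname{dlog}\mathsf X$.

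For the lower bounds, condition on there being no zero. Write $\operatorname{dlog}\mathsf X=\mathsf Y+m\mathsf Y'$, where the entries of $\mathsf Y$ lie in $\{0,\dots,m-1\}$. Then $\mathsf Y$ is uniform and independent of $\mathsf Y'$. Either desired function determines $\mathbf a\mathsf Y\bmod m$. Fixing the value of $\mathsf Y'$ with the least expected download gives a scheme for the linear problem. ∎

## III. Information Densities of the Answers

Fix a scheme for the linear problem over $\mathbb Z_m$. For a function $E$ of $\mathsf Y$, define the random variables
$$\phi_j(E)=-\log_mP(A_j\mid E),\qquad \phi(E)=-\log_mP(A_1,\dots,A_n\mid E).$$
The probabilities are taken over $\mathsf Y$ with the queries fixed, and are evaluated at the realized values. Both variables lie in $[0,f\lambda]$, and $\phi_j(E)$ involves no query other than $Q_j$. We write $\emptyset$ for the constant function and $\mathbf a$ for the function $\mathbf a\mathsf Y$. By Kraft's inequality, the download is at least $\mathbb E[\phi(\emptyset)]\log m$.

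**Lemma 2.** Fix the demand and the queries, and let $E$ be a function of $E'$. We always have
$$\phi(E)\ge\phi_j(E),\qquad\phi(E)=\phi(E,\mathbf a)-\log_mP(\mathbf a\mathsf Y\mid E).\tag{1}$$
For $\varepsilon>0$, each of the following fails with probability at most $m^{-\varepsilon}$:
$$\textstyle\sum_j\phi_j(E)\ge\phi(E)-\varepsilon,\tag{2}$$
$$\phi_j(E)\ge\phi_j(E')-\varepsilon,\tag{3}$$
$$\phi(E)-\phi(E')\ge\phi_j(E)-\phi_j(E')-\varepsilon.\tag{4}$$

*Proof.* Let $A=(A_1,\dots,A_n)$. Then (1) holds because $A$ determines $A_j$ and $\mathbf a\mathsf Y$. For the rest, apply Markov's inequality to
$$\frac{\prod_jP(A_j\mid E)}{P(A\mid E)},\qquad\frac{P(A_j\mid E)}{P(A_j\mid E')},\qquad\frac{P(A\mid A_j,E)}{P(A\mid A_j,E')},$$
each of which has mean at most 1. ∎

The next lemma is a pointwise variant of the leftover hash lemma [13] that accounts for the subgroups of $\mathbb Z_m$.

**Lemma 3.** Let $\mathsf Z\in\mathbb Z_m^{2\times\lambda}$ be uniform, and let $A$ be a discrete random variable jointly distributed with $\mathsf Z$. Let $\mathbf v\in\mathbb Z^2$ be a random primitive vector independent of $(\mathsf Z,A)$. Suppose that
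$$\Pr\{d\mid\det(\mathbf u,\mathbf v)\}\le\kappa_d$$
for all $d\mid m$ and all primitive $\mathbf u$, where $\kappa_d>0$. Then, for $y>0$, with probability at least $1-\sqrt{\tau(m)/y}$,
$$P(A\mid\mathbf v\mathsf Z)\le y\sum_{d\mid m}\kappa_d\,P(A\mid\mathsf Z\bmod d).$$

*Proof.* Fix the value of $A$. Let $\rho$ be the conditional density of $\mathsf Z$ with respect to the uniform measure, which we also use for $L^2$ norms. Let $\Pi_{\mathbf v}$ and $\Pi_d$ be the conditional expectations given $\mathbf v\mathsf Z$ and $\mathsf Z\bmod d$ under that measure. Put
$$\sigma=\sum_d\kappa_d\Pi_d\rho,\qquad\psi=\rho/\sqrt\sigma.$$
We must bound the probability that $\Pi_{\mathbf v}\rho>y\sigma$.

Since $\sigma\ge\kappa_d\Pi_d\rho$, we have $\Pi_d\psi\le(\Pi_d\rho/\kappa_d)^{1/2}$. Hence $\kappa_d\|\Pi_d\psi\|_2^2\le1$.

Index the characters by $\xi\in\mathbb Z_m^{2\times\lambda}$. A character of order $d$ is a function of $\mathsf Z\bmod d$. It is a function of $\mathbf v\mathsf Z$ exactly when $\xi=\mathbf v^{\mathsf T}\mathbf z$ for some row vector $\mathbf z$, which then also has order $d$. If the same holds for a primitive $\mathbf u$, then $\det(\mathbf u,\mathbf v)\mathbf z=0$, so $d\mid\det(\mathbf u,\mathbf v)$. Thus this character is a function of $\mathbf v\mathsf Z$ with probability at most $\kappa_d$. Parseval's identity gives
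$$\mathbb E_{\mathbf v}\|\Pi_{\mathbf v}\psi\|_2^2\le\sum_d\kappa_d\|\Pi_d\psi\|_2^2\le\tau(m).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\sqrt{\Pi_{\mathbf v}\rho/\sigma}\;\Big|\;A\Big]=\mathbb E_{\mathbf v}\big\langle\Pi_{\mathbf v}\psi,\sqrt{\Pi_{\mathbf v}\rho}\big\rangle\le\sqrt{\tau(m)}.$$
Markov's inequality completes the proof. ∎

We will need to condition on an event that may reveal information about the demand. The following estimate takes the place of privacy in that step.

**Lemma 4.** Fix $\mathbf w_1,\dots,\mathbf w_K,\mathbf z\in\mathbb Z^s$ such that $\mathbf z$ is an integer combination of every $s$ of the $\mathbf w_i$. Let $\psi:\mathbb Z^s\to[0,1]$ vanish outside $[g]^s$. Let $F_i:\mathbb Z^s\to[0,1]$ be invariant under translation by $\mathbf w_i$. Then, as $g\to\infty$, uniformly in $\psi$ and the $F_i$,
$$\frac1{Kg^s}\sum_{i=1}^K\Big|\sum_{\mathbf x}\psi(\mathbf x)\big(F_i(\mathbf x+\mathbf z)-F_i(\mathbf x)\big)\Big|\le2\sqrt{s/K}+o(1).$$

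*Proof.* Put $J=\lfloor\sqrt g\rfloor$ and
$$\chi(\mathbf x)=\psi(\mathbf x-\mathbf z)-\psi(\mathbf x),\qquad\chi_i(\mathbf x)=\frac1J\sum_{t=1}^J\chi(\mathbf x-t\mathbf w_i).$$
By invariance, the $i$-th inner sum equals $\sum_{\mathbf x}\chi_i(\mathbf x)F_i(\mathbf x)$. The support of $\chi_i$ has at most $(1+o(1))g^s$ points. By Cauchy–Schwarz, it therefore suffices to show that
$$\frac1K\sum_i\sum_{\mathbf x}\chi_i(\mathbf x)^2\le\Big(\frac{4s}K+o(1)\Big)g^s.$$

By Parseval's identity, the left side is at most the integral over $\theta\in(\mathbb R/\mathbb Z)^s$ of $|\hat\psi(\theta)|^2$ times
$$4\sin^2(\pi\,\theta\cdot\mathbf z)\cdot\frac1K\sum_i\min\Big\{1,\frac1{2J\|\theta\cdot\mathbf w_i\|}\Big\}^2.$$
If $\|\theta\cdot\mathbf w_i\|\le J^{-1/2}$ for at least $s$ indices, then $\|\theta\cdot\mathbf z\|=O(J^{-1/2})$ and this factor is $O(1/J)$. Otherwise it is at most $4s/K+1/J$. Finally, $\int|\hat\psi|^2\le g^s$. ∎

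## IV. Achievable Schemes

### A. Linear Computation over a Residue Ring

The scheme below combines the signed blocks of [2], written in exterior algebra, with the asymmetric layout of [8]. It requires no field structure.

**Lemma 5.** Let $L=n^{r-1}$ and $d_1\mid\dots\mid d_r$. Suppose the databases hold $\mathsf Z\in\mathbb Z_M^{r\times L}$, whose $i$-th row has entries in $d_i\mathbb Z_M$. Then any $\mathbf u\mathsf Z$ with $\mathbf u\in\mathbb Z^r\setminus\{0\}$ can be retrieved privately with
$$\sum_{i=1}^rn^{r-i}\Big\lceil\log\frac M{\gcd(d_i,M)}\Big\rceil\quad\text{bits}.$$

*Proof.* Let $V=\mathbb Z_M^r$ have basis $e_1,\dots,e_r$, and let $V'$ be spanned by $e_2,\dots,e_r$. Build a tree with $r$ levels and assign its root, at level 1, to database 1. A node assigned to database $j$ at a level below $r$ has one child assigned to each other database. Give each node at level $b$ its own $\binom{r-1}{b-1}$ columns. This uses $\sum_b(n-1)^{b-1}\binom{r-1}{b-1}=L$ columns.

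Let $\nu$ be a node at level $b$ with parent $\nu'$. Regard the entries of row $i$ in the columns of $\nu$ as an element $z_i^\nu\in\bigwedge^{b-1}V'$, and put
$$\xi_i^\nu=z_i^\nu+e_1\wedge z_i^{\nu'}.$$
Terms involving $\nu'$ are omitted at the root. This identifies the columns of $\nu$ and $\nu'$ with a basis of $\bigwedge^{b-1}V$. Let $\Gamma_j(\mathsf Z)$ list the elements $\sum_ie_i\wedge\xi_i^\nu$ for all nodes assigned to database $j$. With $I^\nu=\sum_{i\ge2}e_i\wedge z_i^\nu$, we have
$$\sum_ie_i\wedge\xi_i^\nu=I^\nu+e_1\wedge(z_1^\nu-I^{\nu'}).$$
The two summands can be read off separately. Hence $\Gamma_1(\mathsf Z),\dots,\Gamma_n(\mathsf Z)$ determine the first row of $\mathsf Z$.

We may assume that $\mathbf u$ is primitive, so that it is the first row of some $\mathsf U\in GL_r(\mathbb Z)$. For $\xi_1,\dots,\xi_r\in\bigwedge^{b-1}V$,
$$\sum_ie_i\wedge\sum_kU_{ik}\xi_k=\big({\textstyle\bigwedge^b}\mathsf U\big)\sum_ke_k\wedge\big({\textstyle\bigwedge^{b-1}}\mathsf U\big)^{-1}\xi_k.$$
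Nodes assigned to the same database have distinct parents, all assigned to other databases. They therefore use disjoint sets of columns. It follows that there is a $\mathsf P_j\in GL_L(\mathbb Z_M)$, depending only on $\mathsf U$, such that $\Gamma_j(\mathsf Z\mathsf P_j)$ determines $\Gamma_j(\mathsf U\mathsf Z)$ for every matrix $\mathsf Z$.

The user draws $\mathsf G\in GL_L(\mathbb Z_M)$ uniformly and sends $\mathsf G\mathsf P_j$ to database $j$, which returns $\Gamma_j(\mathsf Z\mathsf G\mathsf P_j)$. Each query is uniform. The user obtains $\mathbf u\mathsf Z\mathsf G$ and hence $\mathbf u\mathsf Z$.

An answer coordinate at level $b$ is indexed by a $b$-subset of $[r]$. If the least element of this subset is $i$, then the coordinate lies in $d_i\mathbb Z_M$. There are $\sum_b(n-1)^{b-1}\binom{r-i}{b-1}=n^{r-i}$ such coordinates in total. ∎

### B. Private Monomial Computation

**Theorem 1.** Let $\mathsf A$ have rank $r$ and invariant factors $d_1,\dots,d_r$. The following hold for every $q$, with implied constants depending only on $n,f,\lambda$.

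(a) For $\lambda=n^{r-1}$,
$$\Delta_\lambda(\mathsf A,q)\le\lambda\sum_{i=1}^rn^{1-i}\log\frac{q-1}{\gcd(d_i,q-1)}+O(1)\le\lambda S_r\log q+O(1).$$

(b) If the entries of $\mathsf A$ are at most $g$, where $g\ge2$, then for every $\lambda\ge1$,
$$\Delta_\lambda(\mathsf A,q)=\lambda S_r\log q+O(\log g).$$
In particular, $C_1(\mathsf A,q)=C_{\rm PIR}(n,r)+o(1)$ as $q\to\infty$ whenever $g=q^{o(1)}$.

*Proof.* By Lemma 1, it suffices to treat the linear problem with $m=q-1$.

(a) Let $\mathsf D=\mathsf P\mathsf A\mathsf Q$ be the Smith normal form. Apply Lemma 5 to the first $r$ rows of $\mathsf D\mathsf Q^{-1}\mathsf Y$.

(b) For the upper bound, it suffices to take $\lambda=1$. Choose $r$ columns on which $\mathsf A$ has rank $r$. Restriction to these columns maps the row lattice of $\mathsf A$ injectively onto a sublattice of $\mathbb Z^r$ of index at most $r!g^r$. This sublattice has a Hermite basis with entries bounded by its index. Let $\mathsf B$ be the corresponding basis of the row lattice. By Cramer's rule, each candidate is $\mathbf u\mathsf B$ for an integer vector $\mathbf u$ with $|u_i|\le R=g^{O(1)}$.

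Represent each entry of $\mathsf B\mathsf Y$ by an integer in $[0,m)$, written with $L=n^{r-1}$ digits in base $\beta=\lceil m^{1/L}\rceil$. Apply Lemma 5 to the resulting $r\times L$ matrix of digits, with $M=2rR\beta+1$ and all $d_i=1$. No digitwise combination wraps around modulo $M$. The user thus obtains these combinations as integers, and from them $\mathbf u\mathsf B\mathsf Y$. The cost is $LS_r\lceil\log M\rceil=S_r\log m+O(\log g)$.

For the lower bound, take $r$ linearly independent rows of $\mathsf A$. By Fact 1, the corresponding linear functions have joint entropy at least $\lambda r\log m-\lambda\log(r!g^r)$. Each conditional entropy in the chain bound is at most $\lambda\log m$, and is therefore at least $\lambda\log m-O(\log g)$.

The last assertion follows from Fact 1, since $\gcd(\mathbf a,q-1)\le g$. ∎

## V. Converse for Short Messages

The chain bound gives a download of $\lambda S_{f-1}+\lambda/n^{f-1}$ symbols. We show that a scheme which beats the baseline must also satisfy this bound with the last term replaced by a quantity independent of $\lambda$. For unrestricted coefficients, that quantity is one full symbol.

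**Theorem 2.** Let $f\ge2$, let $\ell\to\infty$ through primes, and let $g=\ell^{\alpha+o(1)}$ with $\alpha>0$. Put $\gamma=\min\{1,\alpha\}$. Then
$$\Delta'_\lambda(\mathsf M_{f,g},\ell)\ge\Big(\min\Big\{\frac{\lambda n}{n-1},\ \lambda S_{f-1}+\gamma\Big\}-o(1)\Big)\log\ell.$$

*Proof.* Replace $g$ by $\min\{g,\ell\}$, so that $g=\ell^{\gamma+o(1)}$. Fix a small $\varepsilon>0$ and an integer $K\ge f$. Let the demand be $\mathbf a=(\mathbf x,1)$, with $\mathbf x$ uniform on $[g]^{f-1}$. By privacy, $\mathbf a$ is independent of $(Q_j,\mathsf Y)$ for each $j$.

For $i\in[K]$, put $\mathbf w_i=(i,i^2,\dots,i^{f-2},1)\in\mathbb Z^{f-1}$. Any $f-1$ of these vectors have a nonzero Vandermonde determinant. Let $M$ be the product of the absolute values of these determinants, and assume $\ell>M$.

Choose $i$ uniformly, independently of everything else, and put $\mathbf w=(\mathbf w_i,0)$. For $2\le k\le f$, define
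$$N_k(\mathbf a)=\operatorname{span}(\mathbf a,\mathbf w,\mathbf e_1,\dots,\mathbf e_{k-2})\subseteq\mathbb F_\ell^f,$$
where the $\mathbf e_t$ are the unit vectors. This subspace has dimension $k$. We identify a subspace $N$ with the function $(\mathbf u\mathsf Y)_{\mathbf u\in N}$.

By (1), $\phi(\emptyset)=\lambda+\phi(\mathbf a)$, so it suffices to bound $\mathbb E\phi(\mathbf a)$. Let $\mathcal G$ be the event that
$$\phi_j(\mathbf a)<\phi_j(\emptyset)-3\varepsilon\quad\text{for some }j.$$
This event does not involve $i$. Put $\pi=\Pr(\mathcal G)$. Since all information densities are bounded, exceptional events of probability $o(1)$ change expectations by $o(1)$.

*Step 1: Outside $\mathcal G$.* By (1) and (2), with high probability,
$$n\phi(\mathbf a)\ge\sum_j\phi_j(\emptyset)-3n\varepsilon\ge\lambda+\phi(\mathbf a)-(3n+1)\varepsilon$$
holds whenever $\mathcal G$ fails. Hence
$$\mathbb E[1_{\mathcal G^c}\,\phi(\mathbf a)]\ge(1-\pi)\frac\lambda{n-1}-O(\varepsilon)-o(1).\tag{5}$$

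*Step 2: Undesired information on $\mathcal G$.* The lines in direction $\mathbf w_i$ cut $[g]^{f-1}$ into $O_K(g^{f-2})$ segments, each with at most $g\le\ell$ points. With high probability, $\mathbf x$ therefore lies on a segment with $T\ge\ell^{\gamma-\varepsilon}$ points.

Condition on $i$, on this segment, and on $Q_j$. Then $\mathbf a=\mathbf a_0+t\mathbf w$, with $t$ uniform on $T$ consecutive integers. Apply Lemma 3 to $A_j$ and to the matrix $\mathsf Z$ with rows $\mathbf a_0\mathsf Y$ and $\mathbf w\mathsf Y$. Take $\mathbf v=(1,t)$, $\kappa_1=1$, $\kappa_\ell=1/T$, and $y=\ell^\varepsilon$. With high probability, for every $j$,
$$\phi_j(\mathbf a)\ge\min\{\phi_j(\emptyset),\ \phi_j(N_2(\mathbf a))+\gamma\}-3\varepsilon.$$
On $\mathcal G$, the minimum must be the second term for some $j$. For that $j$, (4) gives $\phi(\mathbf a)\ge\phi(N_2(\mathbf a))+\gamma-4\varepsilon$. Writing $u_k=\mathbb E[1_{\mathcal G}\,\phi(N_k(\mathbf a))]$, we obtain
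$$\mathbb E[1_{\mathcal G}\,\phi(\mathbf a)]\ge\pi\gamma+u_2-4\varepsilon-o(1).\tag{6}$$

*Step 3: A chain bound on $\mathcal G$.* Fix $2\le k<f$ and put $N'=N_k(\mathbf a+M\mathbf e_{k-1})$. Given $(Q_j,\mathsf Y)$, apply Lemma 4 with $s=f-1$, $\mathbf z=M\mathbf e_{k-1}$, and
$$\psi(\mathbf x)=\Pr(\mathcal G\mid Q_j,\mathsf Y,\mathbf x),\qquad F_i(\mathbf x)=\frac{\phi_j(N_k((\mathbf x,1)))}{f\lambda}.$$
Here $\psi$ is extended by zero. The function $F_i$ is defined on all of $\mathbb Z^{f-1}$ and is invariant under $\mathbf w_i$. The choice of $M$ ensures the condition on $\mathbf z$. Since $\mathbf x$ is uniform given $(Q_j,\mathsf Y)$, the lemma and (1) give
$$u_k\ge\mathbb E[1_{\mathcal G}\,\phi_j(N_k(\mathbf a))]\ge\mathbb E[1_{\mathcal G}\,\phi_j(N')]-O(K^{-1/2})-o(1).$$

The subspace $N'$ has dimension $k$. As $\ell\nmid M$, it spans $N_{k+1}(\mathbf a)$ together with $\mathbf a$. Thus (1) gives $\phi(N')=\lambda+\phi(N_{k+1}(\mathbf a))$. Summing over $j$ and using (2),
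$$nu_k\ge\pi\lambda+u_{k+1}-\varepsilon-O(K^{-1/2})-o(1).$$
Since $u_f=0$, it follows that
$$u_2\ge\pi\lambda(S_{f-1}-1)-O(\varepsilon+K^{-1/2})-o(1).\tag{7}$$

Combining (5)–(7),
$$\mathbb E\phi(\emptyset)\ge(1-\pi)\frac{\lambda n}{n-1}+\pi(\lambda S_{f-1}+\gamma)-O(\varepsilon+K^{-1/2})-o(1).$$
The errors are uniform over all schemes. Let $\ell\to\infty$, and then let $\varepsilon\to0$ and $K\to\infty$. ∎

**Corollary 1.** Let $f\ge2$ and $q\to\infty$, and let $\ell\to\infty$ be a prime divisor of $q-1$. Consider either of the following cases.

(a) $\mathsf A=\frac{q-1}\ell\mathsf M_{f,\ell}$ and $\gamma=1$.

(b) $\ell=q^{1-o(1)}$, $\mathsf A=\mathsf M_{f,g}$ with $g=q^{\alpha+o(1)}$ and $\alpha>0$, and $\gamma=\min\{1,\alpha\}$.

Then
$$\begin{aligned}
\lim C_\lambda(\mathsf A,q)&=C_{\rm PIR}(n,f)&&\text{if }\lambda=n^{f-1},\\
\limsup C_\lambda(\mathsf A,q)&<C_{\rm PIR}(n,f)&&\text{if }\lambda<\gamma n^{f-1},\\
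\lim C_\lambda(\mathsf A,q)&=1-1/n&&\text{if }\lambda\le\gamma(n-1)n^{f-2}.
\end{aligned}$$

*Proof.* In both cases, each candidate has entropy $(\lambda+o(1))\log\ell$ and takes at most $\ell^{\lambda+o(1)}$ values. The invariant factors all equal $(q-1)/\ell$ in case (a) and 1 in case (b).

The first line follows from Theorem 1(a), together with Lemma 1 and the chain bound for the unit vectors over $\mathbb Z_\ell$. The other two lines follow from Lemma 1, Theorem 2, the baseline scheme, and the identities
$$S_f-S_{f-1}=n^{1-f},\qquad\frac n{n-1}-S_{f-1}=\frac{n^{2-f}}{n-1}.\qquad∎$$

Fields as in case (a) exist for every prime $\ell$ by Dirichlet's theorem. Hence the subpacketization in Theorem 1(a) cannot be reduced in general. For example, with $n=2$ and $f=3$, the limiting rate in case (a) is $4/7$ for $\lambda=4$ and $1/2$ for $\lambda\le2$. The hypothesis on $\ell$ in case (b) is satisfied when $q-1$ is a prime or twice a prime. We make no claim about how many such fields exist.

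## VI. Monomials in Two Messages

For $f=2$, we remove all conditions on $q-1$ and match the threshold for every $\alpha>0$. The scheme downloads leading digits of random inner products, a device familiar from the hidden number problem [14].

**Theorem 3.** Let $q\to\infty$ through any prime powers, and let $g=q^{\alpha+o(1)}$ with $\alpha>0$. Put $\gamma=\min\{1,2\alpha\}$.

(a) For every $\lambda$,
$$\Delta_\lambda(\mathsf M_{2,g},q)\ge\Big(\lambda+\min\Big\{\frac\lambda{n-1},\gamma\Big\}-o(1)\Big)\log q.$$

(b) If $(n-1)\gamma<\lambda\le n-1$, then
$$\Delta_\lambda(\mathsf M_{2,g},q)\le\Big(\lambda+\frac{\lambda+2\alpha}n+o(1)\Big)\log q.$$

*Proof.* By Lemma 1, we may work with the linear problem over $\mathbb Z_m$, where $m=q-1$. Fix a small $\varepsilon>0$.

**(a)** Let $\mathbf a$ be uniform among the primitive vectors in $[g]^2$. There are at least $g^2(1-\sum_{p\text{ prime}}p^{-2})\ge g^2/2$ of them.

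For primitive $\mathbf u$, the condition $d\mid\det(\mathbf u,\mathbf a)$ defines a lattice of index $d$. Order by angle the primitive vectors of $[g]^2$ in this lattice. Consecutive ones span nonoverlapping triangles with the origin, each of area at least $d/2$ and contained in $[0,g]^2$. So there are at most $1+2g^2/d$ of them. In Lemma 3 we may therefore take
$$\kappa_d=\frac2{g^2}+\frac4d\le d^{-\gamma}m^{o(1)}\qquad(d\mid m).$$

For $c\mid m$, write $c$ for the function $\mathsf Y\bmod c$ in the arguments of $\phi$ and $\phi_j$. Given $\mathsf Y\bmod c=\mathsf Y_0$, we have $\mathsf Y=\mathsf Y_0+c\mathsf Z$ with $\mathsf Z$ uniform over $\mathbb Z_{m/c}$. Apply Lemma 3 with modulus $m/c$ and $y=m^\varepsilon$, and take a union bound over the $m^{o(1)}$ divisors. With high probability, for every $c$ and $j$ there is a divisor $d=d(c,j)$ of $m/c$ such that
$$\phi_j(c,\mathbf a)\ge\phi_j(cd)+\gamma\log_md-2\varepsilon.\tag{8}$$
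By another union bound, we may assume (2)–(4) for all the functions $c$ and $(c,\mathbf a)$ simultaneously.

Start with $c=1$. If $d=d(c,j)>m^{\sqrt\varepsilon}$ for some $j$, then (4), (3), and (8) give
$$\phi(c,\mathbf a)-\phi(cd,\mathbf a)\ge\phi_j(c,\mathbf a)-\phi_j(cd)-2\varepsilon\ge\gamma\log_md-4\varepsilon.$$
Replace $c$ by $cd$ and repeat. The process stops after at most $1/\sqrt\varepsilon$ steps, at a divisor $c$ with
$$\phi(\mathbf a)\ge\phi(c,\mathbf a)+\gamma\log_mc-4\sqrt\varepsilon.$$

At this $c$, every $d(c,j)$ is at most $m^{\sqrt\varepsilon}$. We always have $P(A_j\mid\mathsf Y\bmod cd)\le d^{2\lambda}P(A_j\mid\mathsf Y\bmod c)$. Hence (8) yields $\phi_j(c,\mathbf a)\ge\phi_j(c)-O(\sqrt\varepsilon)$ for every $j$. By (1) and (2),
$$n\phi(c,\mathbf a)\ge\phi(c)-O(\sqrt\varepsilon)=\lambda(1-\log_mc)+\phi(c,\mathbf a)-O(\sqrt\varepsilon).$$
Consequently, with high probability,
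$$\phi(\mathbf a)\ge\gamma\log_mc+\frac\lambda{n-1}(1-\log_mc)-O(\sqrt\varepsilon)\ge\min\Big\{\gamma,\frac\lambda{n-1}\Big\}-O(\sqrt\varepsilon).$$
Since $\phi(\emptyset)=\lambda+\phi(\mathbf a)$, part (a) follows on letting $\varepsilon\to0$.

**(b)** Here $\gamma=2\alpha$. Put
$$\beta=\frac{\lambda-(n-2)\alpha}n+\varepsilon,\qquad B=\lceil m^\beta\rceil.$$
The assumption on $\lambda$ gives $\beta-\alpha>\varepsilon$. To *quantize* $x\in\mathbb Z_m$ to $k$ levels means to name which of $k$ equal half-open arcs of $\mathbb R/\mathbb Z$ contains $x/m$.

*The scheme.* Let $\mathbf y_1,\mathbf y_2$ be the rows of $\mathsf Y$. Given $\mathbf a=(a_1,a_2)$, choose $\mathbf a'\in\mathbb Z^2$ with $a_1a_2'-a_2a_1'=1$. Put $\mathbf W=\mathbf a\mathsf Y$ and $\mathbf W'=\mathbf a'\mathsf Y$. The user draws independent uniform vectors $\mathbf s_1,\dots,\mathbf s_n\in\mathbb Z_m^\lambda$.

1. Database 1 receives $\mathbf s_1$. It returns $\mathbf s_1\cdot\mathbf y_1$ and $\mathbf s_1\cdot\mathbf y_2$, each quantized to $B$ levels.
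2. Database $j\ge2$ receives $\mathbf t_i=a_i\mathbf s_j+a_i'\mathbf s_1$ for $i=1,2$. It returns
$$\mathbf t_1\cdot\mathbf y_1+\mathbf t_2\cdot\mathbf y_2=\mathbf s_j\cdot\mathbf W+\mathbf s_1\cdot\mathbf W',$$
quantized to $gB$ levels.
3. Independently, the user retrieves with the baseline scheme the coordinates of $\mathbf W$, each quantized to $\lceil m^\varepsilon\rceil$ levels.

The queries in the first two steps are uniform, so the scheme is private. The download, divided by $\log m$, is
$$2\beta+(n-1)(\alpha+\beta)+O(\varepsilon)+o(1)=\lambda+\frac{\lambda+2\alpha}n+O(\varepsilon)+o(1).$$

*Decoding.* Call $(\mathbf s_1,\dots,\mathbf s_n)$ *bad* if two data matrices with different desired values give the same quantized values in all three steps. Let $\mathsf Y$ now denote their difference, so that $\mathbf W\ne0$. By step 3, the additive order $d$ of $\mathbf W$ exceeds $m^\varepsilon$.

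By step 1, $\mathbf s_1\cdot\mathbf y_i/m\equiv\theta_i\pmod1$ for reals $|\theta_i|<1/B$. Put
$$u=a_1\theta_1+a_2\theta_2,\qquad u'=a_1'\theta_1+a_2'\theta_2,\qquad x_j=\mathbf s_j\cdot\mathbf W/m\in\mathbb R/\mathbb Z.$$
Then $x_1\equiv u$, and step 2 gives $\|x_j+u'\|<1/(gB)$ for $j\ge2$.

Let $h=\max\{a_1,a_2\}\le g$. For large $m$ we have $|u|<2h/B<1/2$, so $x_1$ determines $u$. The identities
$$a_1u'=a_1'u+\theta_2,\qquad a_2u'=a_2'u-\theta_1$$
then determine $u'$ to within $1/(hB)$. Therefore:

- $x_1$ lies in a fixed arc of length $4h/B$;
- $x_2$ lies in an arc of length $4/(hB)$ determined by $x_1$;
- each $x_j$ with $j\ge3$ lies in the arc of length $4/(gB)$ centered at $x_2$.

For a fixed $\mathbf W$ of order $d$, the $x_j$ are independent and uniform on the multiples of $1/d$. These conditions thus have probability at most
$$\Big(\frac{4h}B+\frac1d\Big)\Big(\frac4{hB}+\frac1d\Big)\Big(\frac4{gB}+\frac1d\Big)^{n-2}\le\Big(\frac{4g}B+\frac1d\Big)\Big(\frac4{gB}+\frac1d\Big)^{n-1},$$
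where we used that $h+1/h$ increases for $h\ge1$.

There are at most $d^\lambda$ vectors of order $d$. If $d\le gB$, their total contribution is at most $5^{n-1}(4g/B+m^{-\varepsilon})$, because $\lambda\le n-1$. If $d>gB$, it is at most
$$5^nm^\lambda\frac gB(gB)^{1-n}=m^{-n\varepsilon+o(1)}.$$
Summing over $d\mid m$, the probability $\delta_{\mathbf a}$ of a bad tuple is at most some $\delta=o(1)$ that does not depend on $\mathbf a$.

*Removing the error.* Add a special query that asks for all of $\mathsf Y$. In steps 1 and 2, use the following mixture, where tuples are drawn conditionally on being good or bad.

| Probability | Queries |
|---|---|
| $(1-\delta)(1-\delta_{\mathbf a})$ | those of a good tuple |
| $(1-\delta)\delta_{\mathbf a}$ | those of a bad tuple, with the first made special |
| $(1-\delta)\delta_{\mathbf a}$ | those of a bad tuple, with all but the first made special |
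| $\delta-(1-\delta)\delta_{\mathbf a}$ | all special |

Each database receives the special query with probability $\delta$, and otherwise a query with the original law. Privacy is therefore exact, and recovery always succeeds. The extra download is $o(\log m)$. Letting $\varepsilon\to0$ proves part (b). ∎

**Corollary 2.** In the setting of Theorem 3, $C_\lambda(\mathsf M_{2,g},q)\to1-1/n$ if $\lambda\le(n-1)\min\{1,2\alpha\}$. Otherwise, $\liminf C_\lambda(\mathsf M_{2,g},q)>1-1/n$.

*Proof.* Every candidate has entropy $(\lambda+o(1))\log q$. The first claim follows from Theorem 3(a) and the baseline scheme. If $(n-1)\gamma<\lambda\le n-1$, then $(\lambda+2\alpha)/n<\lambda/(n-1)$, and Theorem 3(b) applies. If $\lambda\ge n$, use Theorem 1(a) on $n$ symbols and the baseline scheme on the rest. ∎

As an example, take $n=2$ and $\lambda=1$, so that the user wants one evaluation of a monomial $x^ay^b$ with coprime exponents $a,b\le q^\alpha$. For $\alpha<1/2$, the optimal download is asymptotically between $\max\{3/2,\,1+2\alpha\}$ and $3/2+\alpha$ symbols. For $\alpha\ge1/2$, it tends to 2 symbols, the cost of downloading both messages.

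## VII. Conclusion

The large-field PMC capacity of [1] is reached with one symbol per message, in every characteristic, for degrees $q^{o(1)}$. For unrestricted degrees, the subpacketization $n^{r-1}$ is sufficient to match the PIR download and is necessary in the worst case. For nonparallel monomials in two messages, we determined exactly when their dependence improves the limiting rate.

Three questions remain open here. We have not determined the limiting rate for $(n-1)n^{f-2}<\lambda<n^{f-1}$ in Corollary 1(a). For $f\ge3$, we have not removed the condition on $\ell$ from Corollary 1(b). Finally, we do not know whether a single symbol can approach capacity for all nonparallel monomials with exponents up to $q^\alpha$ when $\alpha>0$ is small.

## References

[1] Y. Yakimenka, H.-Y. Lin, and E. Rosnes, "On the capacity of private monomial computation," arXiv:2001.06320, 2020.

[2] H. Sun and S. A. Jafar, "The capacity of private computation," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, pp. 3880–3897, 2019.

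[3] M. Mirmohseni and M. A. Maddah-Ali, "Private function retrieval," in *Proc. IWCIT*, 2018.

[4] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, pp. 4075–4088, 2017.

[5] S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, "On the capacity of private nonlinear computation for replicated databases," in *Proc. IEEE ITW*, 2019.

[6] Z. Chen, Z. Wang, and S. A. Jafar, "The asymptotic capacity of private search," arXiv:1801.05768, 2018.

[7] K. M. Dæhli, S. A. Obead, H.-Y. Lin, and E. Rosnes, "Improved capacity outer bound for private quadratic monomial computation," arXiv:2401.06125, 2024.

[8] H. Sun and S. A. Jafar, "Optimal download cost of private information retrieval for arbitrary message length," arXiv:1610.03048, 2016.

[9] Z. Zhang and J. Xu, "Capacity-achieving PIR schemes with optimal sub-packetization," arXiv:1710.11370, 2017.

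[10] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," arXiv:1808.07536, 2018.

[11] K. Blackwell and M. Wootters, "Improved trade-offs between amortization and download bandwidth for linear HSS," arXiv:2403.08719, 2024.

[12] N. B. Shah, K. V. Rashmi, and K. Ramchandran, "One extra bit of download ensures perfectly private information retrieval," in *Proc. IEEE ISIT*, 2014.

[13] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. ACM STOC*, 1989.

[14] D. Boneh and R. Venkatesan, "Hardness of computing the most significant bits of secret keys in Diffie–Hellman and related schemes," in *Proc. CRYPTO*, 1996.
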